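# Uniqueness in Inverse Stochastic Control via Isoparametric Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the suboptimality gap of an observed flow identifies the cost. We consider diffusions in $\mathbb R^d$, $d\ge2$, with additive nondegenerate noise, a compact control set, and a drift that is $C^1$ and Lipschitz in the state. The terminal cost is an unknown continuous function of at most quadratic growth. The running cost is an unknown continuous function of time and of a known measure of effort. We assume that the velocities available at the observed effort have at most one inner normal direction at the observed velocity. Then one optimal flow determines the terminal cost, and the running cost on the controls used, up to a common factor and additive terms, unless the terminal cost is constant on a family of parallel hyperplanes, concentric spheres or coaxial cylinders. This list does not depend on the drift, and each family occurs. When there is no running cost and the velocity sets are $C^1$ convex bodies, the terminal distribution alone suffices. We also show that a Schrödinger bridge with a nonconstant bounded Lipschitz potential determines its quadratic cost among isotropic time-independent costs with bounded terminal cost, without exceptions.

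## 1 Introduction

Whether optimal behavior determines the objective behind it has been a basic question of inverse control since Kalman [10]. For controlled diffusions, Nakano [16] measures the fit of a candidate cost by the suboptimality gap of an observed flow of distributions. He studies existence of minimizers and a duality with generalized Schrödinger problems, and leaves uniqueness open.

The uniqueness results closest to this setting are of three kinds. The first is parametric. If the state costs are known and the control visits the interior of the control set, the weight $\theta$ of a penalty $\theta|u|^2$ is unique [15]. That paper raises the case of an unknown terminal cost as a problem, and a two-parameter linear-quadratic example is treated in [17]. The second kind relies on a known strictly convex penalty, through which the policy reveals the scale of the value function. This covers Schrödinger potentials [12] and entropy-regularized inverse reinforcement learning [3]. The third kind recovers a utility of wealth from portfolio choices [6, 7]. Without such structure one expects little: in a finite Markov decision process, the costs that make a policy optimal form a polyhedral cone [18].

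In this paper, we ask what the gap identifies when control is free, or has an unknown price. Consider

$$dX^u_t=b(t,X^u_t,u_t)\,dt+dB_t,\qquad J(u;f,g)=\mathbb E\Big[\int_0^Tf(t,u_t)\,dt+g(X_T^u)\Big],\tag{1.1}$$

with controls in a compact set $U$, and let $J^*(f,g)=\inf_uJ(u;f,g)$. If $\mu_t$ is the observed law of state and control, and $\tilde\mu_t$ is its state marginal, the gap of [16] is

$$V(f,g)=\int_0^T\langle f(t,\cdot),\mu_t\rangle\,dt+\langle g,\tilde\mu_T\rangle-J^*(f,g).\tag{1.2}$$

Take first $b=u$, the unit ball as $U$, and $f=0$. An optimal agent moves at full speed against the gradient of the value function, so it displays only a ranking of the states. Without noise, it would be optimal for every increasing function of $g$. Moreover, (1.2) now sees only the distribution $\tilde\mu_T$. Can this one distribution determine $g$ up to an affine map?

The main contribution of the paper is that it can, outside an explicit class. Call $r:\mathbb R^d\to\mathbb R$ a *cylindrical coordinate* if

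- $r(x)=e\cdot x$ with $|e|=1$, or
- $r(x)=\operatorname{dist}(x,L)$ for an affine subspace $L$ of codimension at least two.

Call a function *cylindrical* if it is a function of such an $r$.

Theorem 3.2 concerns general drifts and running costs $\ell(t,N(u))$, with $N$ known and $\ell$ unknown. Under a smoothness condition (A2) on the velocity sets, it shows that a zero $(f,g)$ of $V$ is unique up to the trivial changes unless $g$ is cylindrical. The cost $g$ need only be continuous with at most quadratic growth, and the control may stay on the boundary of $U$. To our knowledge, no nonparametric uniqueness result was available in this situation.

The proof shows that two costs with a common optimal control have parallel costates, and that the noise then forces either proportionality or straight gradient lines. The fact that the costate equation does not involve the control penalty was used in [15]. Isoparametric surfaces also arise for isotropic heat equations with time-invariant level sets [1, 13]. Here the level sets move and the drift is arbitrary, so the local geometry is not constrained and the classification must be global. Our geometric step is related to the theory of transnormal functions [14, 22], where $|\nabla\psi|^2$ is a given regular function of $\psi$. We have this relation only locally, away from critical points, and we cross the critical set by unique continuation.

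Section 2 collects the optimality conditions, and Section 3 proves the uniqueness theorem. Section 4 treats identification from the terminal distribution, a statistical rate, and the Schrödinger problem.

## 2 Optimality conditions

We begin with notation. Let $d\ge2$. We write $p\parallel q$ if the vectors $p,q$ are linearly dependent, and $Dp$ for the Jacobian in $x$. For an open set $O$ of space-time, $\mathcal W(O)$ consists of the functions that belong to the parabolic Sobolev space $W^{1,2}_{\gamma,\mathrm{loc}}(O)$ for every finite $\gamma$. These functions and their first spatial derivatives are continuous. We put $\mathcal W=\mathcal W((0,T)\times\mathbb R^d)$.

Let $B$ be a $d$-dimensional Brownian motion and $X_0$ an independent square-integrable random variable. A constant invertible volatility reduces to (1.1) by a linear change of coordinates. The class $\mathcal U$ consists of the $U$-valued processes that are progressively measurable for the augmented filtration of $(X_0,B)$. We assume the following.

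**(A1)** $U$ is compact, $b$ is continuous, and $D_xb$ exists and is continuous and bounded.

Fix a continuous function $N:U\to\mathbb R$, the *effort*. Let $\mathcal D$ be the class of pairs $(f,g)$ such that $f(t,u)=\ell(t,N(u))$ with $\ell$ continuous, and $g$ is continuous with at most quadratic growth.

Throughout, $\mu_t$ is the law of $(X_t,u_t^*)$, where $u^*\in\mathcal U$ and $X=X^{u^*}$. Thus $V\ge0$, and $V(f,g)=0$ exactly when $u^*$ is optimal for $(f,g)$. By Girsanov's theorem, $\tilde\mu_t$ is equivalent to Lebesgue measure for $t>0$.

For $(f,g)\in\mathcal D$, let $v$ be the value function and put $p=\nabla v$. Set

$$H(t,x,q)=\min_{u\in U}\{b(t,x,u)\cdot q+f(t,u)\},$$

and let $M(t,x)$ be the set of minimizers at $q=p(t,x)$.

**Lemma 2.1.** *Let (A1) hold. Then $v$ is continuous on $[0,T]\times\mathbb R^d$ and $v(T,\cdot)=g$. Both $v$ and $p$ belong to $\mathcal W$, and $|p|\le C_\delta(1+|x|)^3$ for $t\le T-\delta$. Moreover,*

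$$\partial_tv+\tfrac12\Delta v+H(t,x,p)=0\quad\text{a.e.},\tag{2.1}$$

$$V(f,g)=\int_0^T\big\langle b\cdot p+f-H(t,x,p),\mu_t\big\rangle\,dt.\tag{2.2}$$

*For a.e. $(t,x)$ and every $u\in M(t,x)$,*

$$\partial_tp+\tfrac12\Delta p+Dp\;b(t,x,u)+D_xb(t,x,u)^{\mathsf T}p=0.\tag{2.3}$$

*Proof.* For smooth data, the continuity and quadratic growth of $v$, the identity $J^*=\mathbb Ev(0,X_0)$, and (2.1) with $v\in\mathcal W$ are standard [11, Chapters 3 and 4]. In general, mollify $b$ and $g$ in $x$. The value functions converge locally uniformly, and the interior Sobolev estimates are uniform because $|H|\le C(1+|x|)|q|+C$. The same estimates on cylinders of radius comparable to $(1+|x|)^{-1}$ give the bound on $p$. The Itô–Krylov formula gives (2.2). Its integrand is nonnegative, so localization is removed by monotone convergence.

Put $\bar H(t,x)=H(t,x,p(t,x))$. Since $H$ is locally Lipschitz in $(x,q)$, we have $\nabla\bar H\in L^\gamma_{\rm loc}$ for all finite $\gamma$. Differentiating (2.1) gives $p\in\mathcal W$. Hence $\bar H$ is locally Lipschitz in $x$. For $u\in M(t,x)$, the nonnegative function

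$$y\mapsto b(t,y,u)\cdot p(t,y)+f(t,u)-\bar H(t,y)$$

vanishes at $x$. Its gradient therefore vanishes there whenever $\bar H(t,\cdot)$ is differentiable at $x$. This gives (2.3). ∎

A Borel selection from $M$ is a feedback with a strong solution [21], and it is optimal by (2.2). So every cost in $\mathcal D$ is a zero of $V$ for some observed flow.

Write $Q_\varepsilon(t_0,x_0)=[t_0,t_0+\varepsilon^2)\times B_\varepsilon(x_0)$. We use the following unique continuation theorem, which is [8, Theorem 4.1] applied on balls of arbitrary radius.

**Theorem 2.2** ([8]). *Let $y\in\mathcal W$ be scalar or $\mathbb R^d$-valued. Suppose that on each compact set $K\subset(0,T)\times\mathbb R^d$,*

$$|\partial_ty+\tfrac12\Delta y|\le C_K(|y|+|Dy|)\quad\text{a.e.}\tag{2.4}$$

*If $\sup_{Q_\varepsilon(t_0,x_0)}|y|=O(\varepsilon^j)$ for every $j$, then $y(t_0,\cdot)=0$ on $\mathbb R^d$.*

For $\psi\in C^2(\mathbb R^d)$, consider the following finite-order property.

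**(F)** For each critical point $z$ of $\psi$ there is a nonzero homogeneous polynomial $P$, of some degree $m\ge2$, such that $\varepsilon^{-m}(\psi(z+\varepsilon\,\cdot)-\psi(z))\to P$ in $C^1_{\rm loc}$ as $\varepsilon\downarrow0$.

This implies that the critical set has empty interior. The next lemma is a version of the local expansions in [2, 5], and we recall the argument.

**Lemma 2.3.** *If $0<t_0<T$ and $v(t_0,\cdot)$ is not constant, then it satisfies (F).*

*Proof.* Move $(t_0,z)$ to the origin and put $\|(t,x)\|=|x|+\sqrt{|t|}$. Let $\kappa\ge1$ be the supremum of the exponents $\alpha$ with $\sup_{Q_\varepsilon}|p|=O(\varepsilon^\alpha)$. By (2.3), $p$ satisfies (2.4), so $\kappa<\infty$ by Theorem 2.2. Choose a noninteger $\alpha\in(\kappa-1,\kappa)$. The interior gradient estimate shows that $G=\partial_tp+\frac12\Delta p$ satisfies $|G(\eta)|\le C\|\eta\|^{\alpha-1}$ on a small cylinder $Q=Q_{\varepsilon_0}$.

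Let $\Gamma$ be the fundamental solution of $\partial_t+\frac12\Delta$ supported in $t\le0$. Let $\Gamma_j(\zeta,\eta)$ be the Taylor polynomial of $\zeta\mapsto\Gamma(\zeta-\eta)$ at $0$, of parabolic degree $j=\lfloor\alpha+1\rfloor$. Put

$$w(\zeta)=\int_Q\big[\Gamma(\zeta-\eta)-\Gamma_j(\zeta,\eta)\big]G(\eta)\,d\eta .$$

Derivatives of $\Gamma$ of parabolic order $i$ are $O(\|\eta\|^{-d-i})$. Splitting the integral at $\|\eta\|=2\|\zeta\|$ therefore gives $w(\zeta)=O(\|\zeta\|^{\alpha+1})$.

The function $p-w$ solves the homogeneous equation in $Q$, and so it is smooth up to $t=0$. Hence $p=\Pi+O(\|\zeta\|^{\alpha+1})$, where $\Pi$ is a polynomial solution of the homogeneous equation of parabolic degree at most $j$. Since $\alpha+1>\kappa$, we have $\Pi\ne0$. A polynomial solution is determined by its restriction to $t=0$, so the lowest homogeneous part of $\Pi$ has a nonzero restriction. This restriction is the leading term of $p(0,\cdot)$, and integration gives (F). ∎

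## 3 Uniqueness

Define the cone of inner normals to the set of velocities available at a given effort:

$$\mathcal N(t,x,u)=\big\{q:\ q\cdot b(t,x,u)\le q\cdot b(t,x,u')\text{ whenever }u'\in U,\ N(u')=N(u)\big\}.$$

We impose the following condition.

**(A2)** For a.e. $t$ and $\mu_t$-a.e. $(x,u)$, the cone $\mathcal N(t,x,u)$ is contained in a half-line.

**Example 3.1.** (a) Let $N=0$, and let each $b(t,x,U)$ be a convex body with $C^1$ boundary. Then (A2) holds for every $\mu$.

(b) Let $U$ be a closed ball in $\mathbb R^d$ centered at $0$, let $N(u)=|u|$, and let $b=b_0(t,x)+b_1(t,x)u$ with $b_1$ invertible. Then (A2) holds if $u^*_t\neq0$ for $dt\otimes d\mathbb P$-a.e. $(t,\omega)$.

**Theorem 3.2.** *Suppose that (A1) and (A2) hold. Let $(f,g),(\tilde f,\tilde g)\in\mathcal D$ satisfy $V(f,g)=V(\tilde f,\tilde g)=0$, with $g$ not constant. Then at least one of the following holds.*

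*(a) There are constants $a\ge0$ and $c$, and a function $c_0(t)$, such that*

$$\tilde g=ag+c,\qquad \tilde f(t,u)=af(t,u)+c_0(t),$$

*the second identity holding for a.e. $t$ and $\mu_t$-a.e. $(x,u)$.*

*(b) $g$ and $\tilde g$ are functions of the same cylindrical coordinate.*

The proof uses a local identity, a global classification, and a closure property.

**Lemma 3.3.** *Let $p,\tilde p\in\mathcal W(O)$ be vector fields with symmetric Jacobians, such that $p\ne0$ and $\tilde p\parallel p$ on $O$. Suppose that at a.e. point of $O$ both satisfy*

$$\partial_ty+\tfrac12\Delta y+Dy\,\beta+\Lambda y=0$$

*with the same vector $\beta$ and the same matrix $\Lambda$. If $Dp\,p$ is not parallel to $p$ at some point of $O$, then $\tilde p=ap$ near that point for a constant $a$.*

*Proof.* Write $\tilde p=\lambda p$, where $\lambda=\tilde p\cdot p/|p|^2\in\mathcal W(O)$. The symmetry of $D\tilde p=\lambda Dp+p(\nabla\lambda)^{\mathsf T}$ gives $\nabla\lambda=\theta p$ for a continuous function $\theta$. Subtracting $\lambda$ times the equation for $p$ from the equation for $\tilde p$, we get

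$$\big(\partial_t\lambda+\tfrac12\Delta\lambda+\beta\cdot\nabla\lambda\big)\,p+\theta\,Dp\,p=0\quad\text{a.e.}$$

Near the given point, $p$ and $Dp\,p$ are independent, so both coefficients vanish. The second gives $\nabla\lambda=0$, and then the first gives $\partial_t\lambda=0$. ∎

The term $\theta\,Dp\,p$ comes from the Laplacian. This is how the noise reveals the scale of the cost.

**Proposition 3.4.** *Let $\psi\in C^2(\mathbb R^d)$ satisfy (F) and*

$$D^2\psi\,\nabla\psi\parallel\nabla\psi\quad\text{on }\mathbb R^d.\tag{3.1}$$

*Then $\psi$ is cylindrical.*

Condition (F) cannot be dropped, as a sum of two radial bumps with disjoint supports shows.

*Proof.* Step (i). Put $\Omega=\{\nabla\psi\ne0\}$ and $\mathsf n=\nabla\psi/|\nabla\psi|$. By (3.1), the integral curves of $\mathsf n$ are straight, and $|\nabla\psi|$ is locally constant on the level sets in $\Omega$. Call a connected component of $\{\psi=c\}\cap\Omega$ a *leaf*. A leaf is a $C^2$ hypersurface on which $|\nabla\psi|$ is a positive constant. Hence it is closed in $\mathbb R^d$.

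Fix a leaf $\Sigma$, let $\nu$ be $\mathsf n$ or $-\mathsf n$ on $\Sigma$, and put $F_s(y)=y+s\nu(y)$. For a tangent vector $\tau$, the vector $DF_s\tau=\tau+sD\nu\,\tau$ is orthogonal to $\nu$. So $\psi\circ F_s$ is locally constant on any open part of $\Sigma$ where $\nabla\psi\circ F_s\parallel\nu$.

Call an interval $I\ni0$ *good* if $\nabla\psi\circ F_s\parallel\nu$ on all of $\Sigma$ for all $s\in I$. On a good interval there is a profile $\phi$ such that

$$\psi(F_s(y))=\phi(s),\qquad\nabla\psi(F_s(y))=\phi'(s)\nu(y).$$

Differentiating the second identity along $\tau$ gives

$$D^2\psi(F_s(y))\,(\tau+sD\nu\,\tau)=\phi'(s)\,D\nu\,\tau.\tag{3.2}$$

If $\phi'(s)\ne0$, then $F_s$ is an immersion by (3.2), and its image is an open subset of a leaf. The image is also closed, because $\Sigma$ is closed and $|F_s(y)-y|=|s|$. Thus $F_s(\Sigma)$ is a whole leaf.

Step (ii). Let $I_y$ be the largest interval containing $0$ on which $F_s(y)\in\Omega$. On this interval, $\nabla\psi(F_s(y))\parallel\nu(y)$. We show that $I_y$ does not depend on $y$.

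For fixed $s$, the set $\{y:s\in I_y\}$ is open. Along a path in this set, the function $\sigma\mapsto\psi(F_\sigma(y))$ on the segment from $0$ to $s$ stays the same, by Step (i). Its derivative has no zeros. By continuity, the same holds at a first exit point of the path, so the path cannot exit. Hence the set is empty or equal to $\Sigma$.

The common interval $I$ is good. Call $S=\bigcup_{s\in I}F_s(\Sigma)$ a *slab*, and $w(S)=|I|\in(0,\infty]$ its width. A slab is open and connected, and each of its leaves generates it. The slabs are therefore the countably many components of $\Omega$. On a slab, $\phi^{-1}\circ\psi$ is a coordinate whose gradient is $\pm\mathsf n$ and whose level sets are leaves.

Step (iii). Let $l>0$ be the supremum of the $l'$ such that $[0,l']$ is good and contains only finitely many zeros of $\phi'$. We show that $l=\infty$.

Suppose that $l<\infty$. By continuity, $[0,l]$ is good. If $\phi'(l)\ne0$, then Step (ii) applied to the leaf $F_l(\Sigma)$ contradicts the definition of $l$. So $\phi'(l)=0$. Fix $y\in\Sigma$, write $z=F_l(y)$ and $\nu=\nu(y)$, and take $P$ and $m$ from (F) at $z$.

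We claim that $P(\nu)\ne0$. Otherwise $\phi(s)-\phi(l)=o((l-s)^m)$ as $s\uparrow l$. Let $\varepsilon\downarrow0$ along values with $\phi'(l-\varepsilon)\ne0$. Any $x\in B_\varepsilon(z-\varepsilon\nu)$ has a nearest point on the closed leaf $F_{l-\varepsilon}(\Sigma)$, at distance less than $\varepsilon$. Hence $x=F_s(y')$ for some $y'\in\Sigma$ and $s\in(l-2\varepsilon,l)$. It follows that $\psi-\psi(z)=o(\varepsilon^m)$ uniformly on this ball. Then $P$ vanishes on $B_1(-\nu)$, which is impossible.

Since $[0,l]$ is good, $\nabla P(-\nu)\parallel\nu$. Homogeneity and Euler's identity now show that $\nabla P(\nu)$ and $\nabla P(-\nu)$ are nonzero multiples of $\nu$. Thus $z\pm\varepsilon\nu\in\Omega$ for small $\varepsilon>0$. In particular, $\phi'$ has finitely many zeros in $[0,l]$.

The points $x_\varepsilon=z+\varepsilon\nu$, for small $\varepsilon>0$, lie in one slab $S(y)$, and $\theta\mathsf n(x_\varepsilon)\to\nu$ for a sign $\theta$. Let $\rho$ be a coordinate of this slab with $\nabla\rho=\theta\mathsf n$. Since $\frac d{d\varepsilon}\rho(x_\varepsilon)\to1$, we can normalize $\rho$ so that $\rho(x_\varepsilon)\downarrow0$. For small fixed $\sigma>0$, the point

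$$x_\varepsilon+(\sigma-\rho(x_\varepsilon))\,\theta\mathsf n(x_\varepsilon)$$

lies on the leaf $\{\rho=\sigma\}$, and $\mathsf n$ takes the value $\mathsf n(x_\varepsilon)$ there. Letting $\varepsilon\downarrow0$, we find that $z+\sigma\nu$ lies on this closed leaf, with normal $\pm\nu$. So $\sigma\mapsto F_{l+\sigma}(y)$ is an integral curve of $\pm\mathsf n$ entering $S(y)$ from a critical point. By Step (ii), it remains one for $0<\sigma<w(S(y))$.

It remains to make this extension uniform in $y$. Suppose that $S(y)=S$ and $0<\sigma<w(S)$. Then $F_{l+\sigma}(y)$ lies on one of the at most two leaves of $S$ whose coordinate is at distance $\sigma$ from an end of its range. These leaves are closed, so $\{y:S(y)=S\}$ is closed.

By Sierpiński's theorem [20], a compact interval has no partition into countably many, and at least two, nonempty closed sets. Applying this along paths in $\Sigma$, we see that $S(y)=S$ is independent of $y$. Hence $[0,l+w(S))$ is good and $\phi'\ne0$ on $(l,l+w(S))$. This contradicts the definition of $l$.

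Step (iv). Applying Step (iii) to both signs of $\nu$, we find that $\mathbb R$ is good and that $\phi'$ has countably many zeros. If $\kappa\ne0$ is an eigenvalue of $D\nu$, then (3.2) gives $\phi'(-1/\kappa)=0$. The ordered principal curvatures are therefore continuous functions on $\Sigma$ with countable range, so they are constant.

In particular, $\Sigma$ has constant mean curvature and is smooth. By Segre's theorem ([19]; see [4, Chapter 3]), a connected hypersurface of $\mathbb R^d$ with constant principal curvatures is an open part of a hyperplane, a sphere or a spherical cylinder. Since $\Sigma$ is closed, it is a level set of a cylindrical coordinate $r$. Every $x$ equals $F_s(y)$, where $y$ is a nearest point of $\Sigma$ and $s$ is the signed distance. Thus $\psi(x)=\phi(s)$ is a function of $r(x)$. ∎

**Lemma 3.5.** *Let $\psi_j$ and $\tilde\psi_j$ be continuous functions of a cylindrical coordinate $r_j$, converging locally uniformly to $\psi$ and $\tilde\psi$. Then $\psi$ and $\tilde\psi$ are functions of one cylindrical coordinate.*

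*Proof.* Along a subsequence, $r_j-r_j(0)$ converges locally uniformly to $r-r(0)$ for a cylindrical coordinate $r$. This is clear if the $r_j$ are linear or the subspaces $L_j$ meet a fixed ball. If $\operatorname{dist}(0,L_j)\to\infty$, then $|\nabla r_j|=1$ and $D^2r_j\to0$ on bounded sets, so the limit is linear.

Suppose that $r(x)=r(y)$. Move the point with the smaller value of $r_j$ along a ray on which $r_j$ increases at unit speed. This gives $x_j\to x$ and $y_j\to y$ with $r_j(x_j)=r_j(y_j)$. Hence $\psi(x)=\psi(y)$ and $\tilde\psi(x)=\tilde\psi(y)$. ∎

*Proof of Theorem 3.2.* Step (i). Let $\tilde v,\tilde p,\tilde M$ correspond to $(\tilde f,\tilde g)$. By (2.2), we have $u^*_t\in M(t,X_t)\cap\tilde M(t,X_t)$ almost everywhere. Recall that $\tilde\mu_t$ is equivalent to Lebesgue measure. So for a.e. $(t,x)$ there is $u\in M(t,x)\cap\tilde M(t,x)$ such that $\mathcal N(t,x,u)$ lies in a half-line.

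Both running costs are constant on the level sets of $N$, so $p$ and $\tilde p$ belong to this cone. By continuity,

$$\tilde p\parallel p,\qquad\tilde p\cdot p\ge0\qquad\text{on }(0,T)\times\mathbb R^d.\tag{3.3}$$

Moreover, $p$ and $\tilde p$ satisfy (2.3) with the same $u$. In particular, $\tilde p-ap$ satisfies (2.4) for every constant $a$.

Step (ii). Choose $\delta>0$ such that $v(t,\cdot)$ is not constant for $T-\delta<t<T$. Let $A$ be the set of those $t\in(T-\delta,T)$ for which $\tilde p(t,\cdot)=ap(t,\cdot)$ with some constant $a$. By (3.3), this constant is nonnegative.

Let $t\in(T-\delta,T)\setminus A$. If (3.1) failed for $v(t,\cdot)$ at some point, Lemma 3.3 and Theorem 2.2 would give $t\in A$. So (3.1) holds. By Lemma 2.3 and Proposition 3.4, $v(t,\cdot)$ is a function of a cylindrical coordinate $r_t$.

Its regular points are dense, so (3.3) gives $\tilde p(t,\cdot)\parallel\nabla r_t$ wherever $r_t$ is differentiable. The level sets of $r_t$ are connected, and hence $\tilde v(t,\cdot)$ is also a function of $r_t$. If $A$ does not accumulate at $T$, we let $t\uparrow T$ and obtain (b) from Lemma 3.5.

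Step (iii). Suppose that $A$ accumulates at $T$. Take $t\in A$ with constant $a$, and put $y=\tilde p-ap$. By (2.3) and the Itô–Krylov formula, for $0<s\le t$,

$$dy(s,X_s)=-D_xb(s,X_s,u^*_s)^{\mathsf T}y(s,X_s)\,ds+Dy(s,X_s)\,dB_s .$$

On the event $\{|X_0|\le R\}$, the variable $\sup_s|X_s|$ has all moments. By the growth bound of Lemma 2.1, the stochastic integral is a martingale on this event. Since $y(t,\cdot)=0$, Gronwall's inequality gives $y(s,X_s)=0$ a.s. Hence $y=0$ on $(0,t]\times\mathbb R^d$.

The constant $a$ is therefore the same for all $t\in A$, and $\tilde p=ap$ everywhere. Thus $\tilde v-av=m(t)$ for some function $m$, and $\tilde g=ag+m(T)$. Subtracting the equations (2.1) at a common minimizer $u$ gives $m'(t)+\tilde f(t,u)-af(t,u)=0$. This is (a). ∎

## 4 Identification from the terminal distribution

Let $\mathcal R$ be the set of laws of $X_T^u$, $u\in\mathcal U$. When $f=0$, the equation $V(0,g)=0$ says that $g$ defines a supporting hyperplane of $\mathcal R$ at $\tilde\mu_T$. Theorem 3.2 and Example 3.1(a) give the following.

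**Corollary 4.1.** *Let (A1) hold, and let each $b(t,x,U)$ be a convex body with $C^1$ boundary. Suppose that $g$ is not cylindrical and that $\tilde\mu_T$ minimizes $\langle g,\cdot\rangle$ over $\mathcal R$. Then, among continuous functions of at most quadratic growth,*

$$\{\tilde g:V(0,\tilde g)=0\}=\{ag+c:\ a\ge0,\ c\in\mathbb R\}.$$

Thus $\mathcal R$ has only one such supporting hyperplane at $\tilde\mu_T$. The next example shows that neither the exceptional class nor the smoothness assumption can be removed.

**Example 4.2.** Let $b=u$.

(a) Let $U$ be the unit ball and $r$ any cylindrical coordinate. The feedback $-\nabla r$ is optimal for every nondecreasing function of $r$ in our class. For linear $r$ this holds pathwise. For $r=\operatorname{dist}(\cdot,L)$ it is the comparison argument of [9]. Indeed, if $L$ has codimension $k$, then $R=r(X^u)$ satisfies

$$dR=\Big(\frac{k-1}{2R}+\nabla r\cdot u\Big)dt+d\beta$$

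for a Brownian motion $\beta$. So $R$ dominates the solution with $\nabla r\cdot u$ replaced by $-1$, whose law is attained by the feedback.

In particular, a positive definite quadratic cost $x^{\mathsf T}Qx$ is identified, in the sense of Corollary 4.1, if and only if $Q$ is not a multiple of the identity.

(b) Let $U$ have linearly independent inner normals $e_1,e_2$ at a point $u_0$. The constant control $u_0$ minimizes both $e_1\cdot X_T^u$ and $e_2\cdot X_T^u$ pathwise. It is thus optimal for all costs $\phi_1(e_1\cdot x)+\phi_2(e_2\cdot x)$ with bounded continuous increasing $\phi_i$. These include non-cylindrical costs, for instance with $\phi_i=\arctan$.

The identification is also stable in finite-dimensional models.

**Theorem 4.3.** *Let $b=u$, let $U$ be the unit ball, and suppose that $V(0,g)=0$ with $g$ not cylindrical. Let $E\subset C_b(\mathbb R^d)$ be a finite-dimensional space with $E\cap\operatorname{span}\{1,g\}=\{0\}$. Then there is $c>0$ such that*

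$$V(0,g+\chi)\ge c\min\{\|\chi\|_\infty^2,\|\chi\|_\infty\},\qquad\chi\in E.\tag{4.1}$$

*Let $V_n$ be the gap computed from the empirical measure of $n$ independent samples of $\tilde\mu_T$. With probability tending to one, $\chi\mapsto V_n(0,g+\chi)$ attains its minimum on $E$, and the minimizers have norm $O_{\mathbb P}(n^{-1/2})$.*

*Proof.* By convexity of $V$, it suffices to prove (4.1) near $0$. Suppose that it fails. Then there are $\chi_j\in E$ with

$$\varepsilon_j=\|\chi_j\|_\infty\to0,\qquad\chi_j/\varepsilon_j\to\chi\ne0,\qquad V(0,g+\chi_j)=o(\varepsilon_j^2).$$

Let $v_j$ be the value function for $g+\chi_j$, and put $z_j=(v_j-v)/\varepsilon_j$. Then $|z_j|\le1$ and

$$\partial_tz_j+\tfrac12\Delta z_j+\beta_j\cdot\nabla z_j=0,\qquad\beta_j=-\frac{\nabla v_j+\nabla v}{|\nabla v_j|+|\nabla v|},$$

with $0/0=0$. By interior estimates, along a subsequence $z_j$ and $\nabla z_j$ converge locally uniformly to $z\in\mathcal W$ and $\nabla z$, while $\beta_j\to\beta$ weakly$^*$.

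On $O=\{p\ne0\}$ we have $\beta=-\mathsf n$, where $\mathsf n=p/|p|$. Hence both $z$ and $v$ solve

$$\partial_ty+\tfrac12\Delta y+\beta\cdot\nabla y=0.\tag{4.2}$$

Also $z(t,x)\to\chi(x)$ as $t\uparrow T$. This follows because $|z_j(t,x)-\chi_j(x)/\varepsilon_j|$ is at most $\sup_u\mathbb E|\chi_j(X_T^{t,x,u})-\chi_j(x)|/\varepsilon_j$, which tends to zero uniformly in $j$.

On $O$ the observed control is $-\mathsf n$. Write $q^\perp$ for the component of $q$ orthogonal to $\mathsf n$. From (2.2) and the inequality $|q|-\mathsf n\cdot q\ge|q^\perp|^2/(2|q|)$, we get

$$\frac{V(0,g+\chi_j)}{\varepsilon_j^2}\ge\int_O\frac{|(\nabla z_j)^\perp|^2}{2|\nabla v_j|}\,\tilde\mu_t(dx)\,dt .$$

Fatou's lemma gives $\nabla z\parallel p$ on $O$. Now differentiate (4.2) on $O$ and use $(D\mathsf n)^{\mathsf T}\mathsf n=0$. This shows that $\nabla z\in\mathcal W(O)$, and that $\nabla z$ and $p$ both solve $\partial_ty+\frac12\Delta y-Dy\,\mathsf n=0$ there.

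Since $g$ is not cylindrical, Lemma 2.3, Proposition 3.4 and Lemma 3.5 give times $t_i\uparrow T$ at which $v(t_i,\cdot)$ violates (3.1) at some point $x_i$. By Lemma 3.3 and (4.2), $z=a_iv+c_i$ near $(t_i,x_i)$ for constants $a_i,c_i$. Theorem 2.2 extends this identity to $\{t_i\}\times\mathbb R^d$. Evaluating at two points where $g$ differs shows that $a_i$ and $c_i$ converge. Hence $\chi\in\operatorname{span}\{1,g\}$, a contradiction.

Finally, let $\Delta_n$ be the norm of the difference between the empirical measure and $\tilde\mu_T$, as a functional on $E$. Then $\mathbb E\Delta_n^2=O(1/n)$, and

$$V_n(0,g+\chi)-V_n(0,g)\ge c\min\{\|\chi\|_\infty^2,\|\chi\|_\infty\}-\Delta_n\|\chi\|_\infty .$$

If $\Delta_n<c$, the right-hand side is positive whenever $\|\chi\|_\infty>\Delta_n/c$. ∎

### Schrödinger problem

The duality of [16] takes the baseline cost $|u|^2$ as given. We now show that a bridge determines this baseline among isotropic costs. Here the whole flow $\mu$ is observed.

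Let $b=u$, and let $g$ be bounded and nonconstant, with Lipschitz constant $L_g<\infty$. Put

$$h(t,x)=\mathbb E\,e^{-g(x+B_{T-t})/2},\qquad dX_t=\nabla\log h(t,X_t)\,dt+dB_t .$$

Then $X$ is the Schrödinger bridge between its initial and terminal laws. It is optimal for $(|u|^2,g)$, with value function $v=-2\log h$ and control $-p/2$. Since $|p|\le L_g$, we may take as $U$ any closed ball centered at $0$ of radius at least $L_g/2$. Let $\mu$ be the flow of this bridge.

**Corollary 4.4.** *Let $\tilde\ell$ be continuous and $\tilde g\in C_b(\mathbb R^d)$. If $V(\tilde\ell(|u|),\tilde g)=0$, then there are $a\ge0$ and $c\in\mathbb R$ such that*

$$\tilde g=ag+c,\qquad\tilde\ell(s)=\tilde\ell(0)+as^2\quad\text{for }0\le s\le L_g/2.$$

There is no exceptional class here. By contrast, in deterministic transport a monotone rearrangement along one direction is optimal for every convex increasing function of the distance.

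*Proof.* For $t<T$, the function $h(t,\cdot)$ is analytic and nonconstant, so Example 3.1(b) applies. We first show that alternative (a) of Theorem 3.2 holds even if $g$ is a function of a cylindrical coordinate $r$. Let $k$ be the codimension of $L$, with $k=1$ if $r=e\cdot x$.

In this case $v(t,\cdot)$ is a function of $r$, and so is $\tilde v(t,\cdot)$ by (3.3). Both $p$ and $\tilde p$ solve

$$\partial_ty+\tfrac12\Delta y-\tfrac12Dy\,p=0,\tag{4.3}$$

and hence they are smooth. Put $\xi=|p|$ and $\tilde\xi=|\tilde p|$, viewed as functions of $(t,r)$. By continuity, $-p/2\in\tilde M$ at every point, so $\xi/2$ minimizes $s\mapsto\tilde\ell(s)-s\tilde\xi$. Adding the resulting inequalities at two points $\zeta,\zeta'$ gives

$$\big(\xi(\zeta)-\xi(\zeta')\big)\big(\tilde\xi(\zeta)-\tilde\xi(\zeta')\big)\ge0.\tag{4.4}$$

Fix $t_0\in(0,T)$. By analyticity and boundedness of $v$, there is an open interval $I$ on which $\xi(t_0,\cdot)>0$ and $\xi_r(t_0,\cdot)\ne0$. If $k\ge2$, we take $I=(0,r_1)$, and we note that $p=\tilde p=0$ on $L$. Define a smooth function $\Phi$ on the open interval $\xi(t_0,I)$ by $\tilde\xi(t_0,\cdot)=\Phi(\xi(t_0,\cdot))$. By (4.4), $\tilde\xi=\Phi(\xi)$ at every point where $\xi$ lies in this interval.

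Near $\{t_0\}\times I$, the system (4.3) reduces to one linear equation for both $\xi$ and $\tilde\xi$:

$$y_t+\tfrac12y_{rr}+\beta y_r-\frac{k-1}{2r^2}\,y=0 ,$$

where the last term is absent if $k=1$. Substituting $\tilde\xi=\Phi(\xi)$ gives

$$\Phi''(\xi)\,\xi_r^2+\frac{k-1}{r^2}\,W(\xi)=0,\qquad W(\xi):=\xi\Phi'(\xi)-\Phi(\xi).$$

If $k=1$, then $\Phi$ is affine. So $\tilde p-ap-c'e$ vanishes on an open set meeting $\{t=t_0\}$, for some constants $a,c'$. This function solves (4.3), and by Theorem 2.2 it vanishes on $\{t_0\}\times\mathbb R^d$. Since $\tilde v-av$ is bounded, $c'=0$.

If $k\ge2$, then $WW'=\xi W\Phi''\le0$, so $|W|$ is nonincreasing. Suppose that $W\not\equiv0$. Then near $0$, $W$ has a fixed sign and $|W|\ge w_0>0$. Integrating $(\Phi/\xi)'=W/\xi^2$ gives $\liminf_{\xi\downarrow0}|\Phi(\xi)|\ge w_0$, which contradicts $\tilde p=0$ on $L$. Hence $W=0$ and $\Phi(\xi)=a\xi$. Theorem 2.2 again gives $\tilde p(t_0,\cdot)=ap(t_0,\cdot)$.

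Thus the set $A$ in the proof of Theorem 3.2 accumulates at $T$, and Step (iii) there gives (a).

By (a) and continuity, $\tilde\ell(s)-as^2$ is constant on the range of $|p(t,\cdot)|/2$ for a.e. $t$. This range is an interval. Its infimum is $0$ because $v$ is bounded, and its supremum tends to $L_g/2$ as $t\uparrow T$. The corollary follows. ∎

## Conclusion

We have described the zero set of the suboptimality gap for diffusions with additive noise and running costs that depend on time and effort. Under (A1) and (A2), the costs are unique up to the trivial changes unless the terminal cost is cylindrical (Theorem 3.2). Without running cost, and with smooth convex velocity sets, one terminal distribution is enough (Corollary 4.1). For drifts in the unit ball, it yields the parametric rate in finite-dimensional models (Theorem 4.3).

Some cases are not settled. Example 4.2 shows that every cylindrical coordinate carries unidentifiable costs, but we do not decide which cylindrical costs with a nonmonotone profile are identifiable when control is free. Running costs that depend on the state, and volatilities that depend on the state or the control, are also outside our results.
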